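\documentclass{llncs}

\usepackage{latexsym}

\newcommand{\At}{\mbox{{\it At}}}
\newcommand{\cl}{\mbox{{\it cl}}}
\newcommand{\srch}{\mbox{{\it search}}}
\newcommand{\n}{\mbox{{\bf not}}}
\newcommand{\lar}{\leftarrow}

\title{Computing stable models of 2-programs:\\ a single branching rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Computing stable models of 2-programs}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Lonc and Truszczy\'nski: if every
clause of a propositional logic program has at most two literals, head
included, then all stable models of the program can be computed in time
$O(m3^{n/3})$, where $m$ is its size and $n$ the number of its atoms.
One branching rule and the inequality $d\leq 3^{d/3}$ replace the case
analysis of the earlier proofs. The argument is self-contained, and it
also yields the exact maximum number of stable models of such programs.
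\end{abstract}

\section{Introduction}
\label{intro}

Stable models, due to Gelfond and Lifschitz \cite{gl88}, give a meaning
to logic programs with negation. For a finite propositional program of
size $m$ with $n$ atoms, they can be found in time $O(m2^n)$ by testing
every set of atoms. Lonc and Truszczy\'nski \cite{lt02} improved this
bound to $O(m3^{n/3})=O(m\times 1.44225^n)$ for {\em 2-programs}, in
which a clause has at most two literals, head included. The base is best
possible, since a 2-program may have $3^{n/3}$ stable models. Our aim is
a simpler proof of their theorem.

The proof in \cite{lt02} removes several kinds of clauses, simplifies the
program at each step of a search, and chooses how to branch by examining
six cases, two of which have subcases. It ends with a recurrence
involving the maximum of four expressions. The same authors later
extended the theorem to minimal models of 2-CNF theories \cite{lt06}.
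That proof is also a case analysis, with three different branching
numbers.

A third proof can be assembled from published results. Kavvadias, Sideri
and Stavropoulos \cite{kss00} reduce the listing of maximal (or, by
symmetry, minimal) models of a 2-CNF theory to the listing of maximal
independent sets of a graph; see also \cite[Section 6.2]{ms19}. One adds
resolvents, passes to a theory whose literals all have the same sign, and
shows that the models of interest are preserved. An optimal algorithm for
graphs \cite{ttt06}, followed by a stability test, then gives the
theorem. Other reductions from 2-CNF theories to graphs appear in
\cite{tal14,gkp24}. Underlying this route is the fact that a graph with
$n$ vertices has at most $3^{n/3}$ maximal independent sets
\cite{mm60,mm65}. Kratsch (see \cite[p.~177]{gas10}) and Wood
\cite{wood11} proved it in a few lines, by branching over the closed
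neighborhood of a vertex of minimum degree.

We show that neither the case analysis nor the reduction is needed: the
minimum-degree argument applies directly to the input program. The
``neighborhood'' of an atom consists of the atoms that unit propagation
decides once that atom is made false. If propagation meets no
contradiction, every stable model omits some atom of the neighborhood.
Thus, a smallest such neighborhood, of size $d$, gives at most $d$
branches, each deciding at least $d$ atoms. The one property of
two-literal clauses that we need (Lemma \ref{key}) is a form of the
observation behind the 2-SAT algorithm of Even, Itai and Shamir
\cite{eis76}: propagation without a contradiction yields an {\em autarky}
in the sense of \cite{ms85}. Both ingredients are therefore known, and
our contribution is to combine them. We prove everything that we use.

\section{Preliminaries}
\label{prel}

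A {\em literal} is an atom $a$ or its negation $\n(a)$. These two are
{\em dual}, and $\overline{\beta}$ stands for the dual of $\beta$. A {\em
clause} has the form $p\lar B$ or $\lar B$, with $p$ an atom and $B$ a
set of literals. Throughout, $P$ is a fixed finite 2-program, $\At(P)$ is
the set of its $n$ atoms, and $m\geq n$ is the number of occurrences of
atoms in $P$. To avoid trivialities, we assume that $P$ is nonempty and
that every clause has at least one literal.

A set $M\subseteq\At(P)$ {\em satisfies} $a$ if $a\in M$, and $\n(a)$ if
$a\notin M$. Read classically, every clause of $P$ is an unordered
disjunction $\alpha\vee\beta$ of two literals, possibly equal. Namely,
$p\lar\gamma$ is $p\vee\overline{\gamma}$, the clause $\lar\gamma,\delta$
is $\overline{\gamma}\vee\overline{\delta}$, and a clause with one
literal has its only disjunct written twice. A {\em model} of $P$ is a
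set of atoms satisfying all these disjunctions. It is {\em minimal} if
none of its proper subsets is a model.

The {\em reduct} $P^M$ is formed from the clauses $p\lar B$ of $P$ whose
negated literals are all satisfied by $M$, by erasing those literals. A
model $M$ of $P$ is {\em stable} if it is the least model of $P^M$. We
need two standard facts. First, stability can be tested in time $O(m)$,
because the least model of $P^M$ consists of the atoms reachable from its
facts along its clauses $p\lar q$. Second, a stable model $M$ is a
minimal model of $P$, because any model $M'\subseteq M$ of $P$ is also a
model of $P^M$, and so contains $M$.

For a set $L$ of literals, let $L^+=\{a\colon a\in L\}$ and
$L^-=\{a\colon \n(a)\in L\}$, where $a$ ranges over $\At(P)$. We call $L$
{\em consistent} if $L^+\cap L^-=\emptyset$. Atoms outside $L^+\cup L^-$
are {\em free} in $L$. A set $M$ {\em satisfies} $L$ if it satisfies all
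literals in $L$.

The {\em implication digraph} \cite{apt79} has the literals as vertices,
and arcs $\overline{\alpha}\rightarrow\beta$ and
$\overline{\beta}\rightarrow\alpha$ for each clause $\alpha\vee\beta$ of
$P$. Let $\cl(L)\supseteq L$ be the set of literals reachable from $L$.
It can be computed in time $O(m)$. We call $L$ {\em closed} if
$\cl(L)=L$. A model that satisfies the start of an arc satisfies its end.
Hence, a model that satisfies $L$ satisfies $\cl(L)$.

\begin{lemma}
\label{key}
Let $K$ be a closed and consistent set of literals. If $M$ is a minimal
model of $P$ and $K^+\subseteq M$, then $K^-\cap M=\emptyset$.
\end{lemma}
Proof: The set $M'=M\setminus K^-$ satisfies $K$. Consider a clause
$\alpha\vee\beta$ of $P$, where $M$ satisfies $\alpha$. If $M'$ does not
satisfy $\alpha$, then $\alpha$ is an atom in $K^-$, that is,
$\overline{\alpha}\in K$. As $K$ is closed, $\beta\in K$, and so $M'$
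satisfies $\beta$. Thus, $M'$ is a model of $P$, and $M'=M$ by
minimality. \hfill$\Box$

\section{The search for stable models}
\label{alg}

The algorithm below takes a consistent set $L$ of literals. In its
description, ``free'' always means free in $L$. The computation starts
with the call $\srch(\emptyset)$.

\begin{tabbing}
\qquad\quad\=\qquad\=\qquad\=\kill
$\srch(L)$\\[2pt]
(1)\>{\bf for every} free atom $b$ {\bf do}\\
(2)\>\>$L_b:=\cl(L\cup\{\n(b)\})$;\ \ $D_b:=$ the set of free atoms in
   $L_b^+\cup L_b^-$;\\
(3)\>$C:=$ the set of free atoms $b$ such that $L_b$ is consistent;\\
(4)\>{\bf if} $C=\emptyset$ {\bf then} test $\At(P)\setminus L^-$ and
   output it if it is a stable model\\
(5)\>{\bf else}\>choose $a\in C$ with $|D_a|$ as small as possible;\\
(6)\>\>{\bf for every} $b\in C\cap D_a$ {\bf do} $\srch(L_b)$.
\end{tabbing}

Passing from $L$ to $L_b$ lowers the number of free atoms by exactly
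$|D_b|$. Since $b\in D_b$, the algorithm terminates.

\begin{proposition}
\label{correct}
Every minimal model $M$ of $P$ that satisfies $L$ is tested in line (4)
at some point in the execution of $\srch(L)$.
\end{proposition}
Proof: We use induction on the number of free atoms. Since $M$ is a
model that satisfies $L$,
\begin{equation}
\label{omit}
\mbox{if $b$ is free and $b\notin M$, then $M$ satisfies $L_b$, and so
$b\in C$.}
\end{equation}
If $C=\emptyset$, it follows that $M$ contains all free atoms. Thus,
$M=\At(P)\setminus L^-$, which is the set tested.

Otherwise, let $a$ be the atom chosen in line (5), and suppose that
$D_a\subseteq M$. As $L_a$ is consistent and contains $L$, we have
$L_a^+\subseteq L^+\cup D_a\subseteq M$. Lemma \ref{key}, applied to
$K=L_a$, gives $a\notin M$, although $a\in D_a$. This contradiction shows
that there is an atom $b\in D_a\setminus M$. By (\ref{omit}), $M$
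satisfies $L_b$ and line (6) calls $\srch(L_b)$. The induction hypothesis
applies to that call. \hfill$\Box$

\medskip
Next, we count the calls. Suppose that $L$ has $k$ free atoms and
$C\neq\emptyset$, and put $d=|D_a|$. By the choice of $a$,
\begin{equation}
\label{branch}
\mbox{line (6) makes at most $d$ calls, each with at most $k-d$ free
atoms.}
\end{equation}
Moreover, $d\leq 3^{d/3}$ for every positive integer $d$. Indeed,
$d^3\leq 3^d$ holds for $d=1,2,3$, and each further increase of $d$ by
one multiplies $d^3$ by at most $(4/3)^3<3$.

\begin{proposition}
\label{count}
Let $L$ be a consistent set of literals with $k$ free atoms, and let
$j\geq 0$. The execution of $\srch(L)$ involves at most $3^{(k-j)/3}$
calls with exactly $j$ free atoms, the initial call included.
\end{proposition}
Proof: We use induction on $k$. There is no such call if $k<j$, and there
is exactly one if $k=j$. If $k>j$, the initial call is not counted. Then
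either it makes no calls or, by (\ref{branch}) and the induction
hypothesis, the count is at most
$d\times 3^{(k-d-j)/3}\leq 3^{(k-j)/3}$. \hfill$\Box$

\section{Bounds for 2-programs}
\label{bounds}

The two propositions give the results of Lonc and Truszczy\'nski on
arbitrary 2-programs \cite[Section 5]{lt02}. Let $g_n$ be the largest
product of positive integers whose sum is $n$, with $g_0=1$. Applying
$d\leq 3^{d/3}$ to each factor shows that $g_n\leq 3^{n/3}$.

\begin{theorem}
\label{time}
All stable models of a 2-program of size $m$ with $n$ atoms can be
computed in time $O(m3^{n/3})=O(m\times 1.44225^n)$.
\end{theorem}

\begin{theorem}
\label{number}
The number of stable models of a 2-program with $n$ atoms is at most
$g_n$, and hence at most $3^{n/3}$.
\end{theorem}

\noindent
Proof of Theorem \ref{time}: Stable models are minimal. So, by
Proposition \ref{correct}, the sets output by $\srch(\emptyset)$ are
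exactly the stable models of $P$. A call with $j$ free atoms computes $j$
closures and makes at most one stability test. Apart from its recursive
calls, it therefore takes time $O((j+1)m)$. By Proposition \ref{count},
the total time is at most a constant multiple of
\[
\sum_{j=0}^{n}(j+1)\,m\,3^{(n-j)/3}\ \leq\
m3^{n/3}\sum_{j=0}^{\infty}(j+1)3^{-j/3},
\]
and the series on the right converges. \hfill$\Box$

\medskip
\noindent
Proof of Theorem \ref{number}: Appending a factor $d$ to a product shows
that $d\,g_{k-d}\leq g_k$ for $1\leq d\leq k$. In particular,
$1=g_0\leq g_1\leq\cdots$. By (\ref{branch}) and induction, a call with
$k$ free atoms leads to at most $g_k$ tests in line (4). Every stable
model is tested during $\srch(\emptyset)$, so there are at most $g_n$ of
them. \hfill$\Box$

\medskip
For $n\geq 2$, the number $g_n$ is the one given in \cite{lt02}. A product
with a fixed sum of factors does not decrease if we add a factor 1 to
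another factor, split a factor $d\geq 4$ into $2$ and $d-2$, or replace
$2\times2\times2$ with $3\times3$. The maximum is thus reached with 3's
and at most two 2's. It equals $3^{n/3}$, $4\times3^{(n-4)/3}$ or
$2\times3^{(n-2)/3}$, according as $n$ is 0, 1 or 2 modulo 3. The
construction of \cite{lt02} attains it. Split the atoms into blocks whose
sizes are these factors, and take the clauses $a\lar\n(b)$ for all
distinct $a,b$ in a common block. Then every set that omits exactly one
atom from each block is a stable model.

The algorithm may output a model more than once. This is easy to prevent
without storing the output. Give $\srch$ a second argument $T$, initially
empty, and let line (4) output only supersets of $T$. If line (6) runs
through $b_1,\ldots,b_r$, pass $T\cup\{b_1,\ldots,b_{i-1}\}$ to the $i$th
call. The sets output under that call omit $b_i$, while those output under
later calls contain it, so nothing is repeated. Nothing is lost either:
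in the proof of Proposition \ref{correct}, choosing the first
$b_i\notin M$ preserves the condition $T\subseteq M$. The extra cost is
$O(n)$ per call, so the time bound is unchanged. In both versions the
recursion has at most $n+1$ levels, and the space used is polynomial.

\section{Discussion and conclusions}

We derived the bound $O(m3^{n/3})$ for 2-programs from one lemma and one
branching rule. The search never rewrites the program, and facts,
constraints, tautologies and positive cycles need no separate treatment.

The relation to the graph argument can be made exact. For a graph without
isolated vertices, take the clauses $a\lar\n(b)$ and $b\lar\n(a)$ for
every edge $ab$. The stable models are the complements of the maximal
independent sets, so Theorem \ref{number} contains the bound of
\cite{mm60,mm65}. On these programs, $D_b$ is the closed neighborhood of
$b$ among the free vertices, and our argument becomes that of Kratsch and
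Wood. The passage to all 2-programs costs only the use of closures and
Lemma \ref{key}.

Stability enters the algorithm only in line (4). If that line just checks
that the set is a model, the algorithm lists the minimal models of an
arbitrary 2-CNF theory in time $O(m3^{n/3})$, a result of \cite{lt06}.
No test of minimality is required. Indeed, every set $L$ reached from
$\emptyset$ is the closure of a set of negated atoms. Hence, every model
contained in $\At(P)\setminus L^-$ satisfies $L$. When $C=\emptyset$, such
a model equals $\At(P)\setminus L^-$ by (\ref{omit}), which does not
depend on minimality.

We have not considered the bounds obtained in \cite{lt02,lt06} for other
classes of programs. In particular, our rule does not carry over to
clauses with three literals. In the program consisting of
$a\lar\n(b),\n(c)$, making $a$ false decides no other atom by unit
propagation, and yet $a$ belongs to the only stable model. We do not know
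whether the known bounds for 3-programs can also be obtained from a
single branching rule.

\end{document}
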